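# The Reliability of Cooperation Between Consistent Agents Under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that guarantees low regret against every partner cannot ignore noise, because a run of garbled actions looks like a partner who has stopped cooperating. We determine what this costs in every nondegenerate bimatrix game played for $T$ stages by two agents with regret at most $R$. Under stochastic noise, every Nash equilibrium occurs with probability at least $\exp(-O(R))$, however the agents are designed. For a class of cooperative goals that includes all convex ones, the smallest possible failure probability is $\exp(-(E^*+o(1))R)$, and we give a formula for $E^*$ in terms of the stage game. Under adversarial noise, the number of corrupted stages that cooperation can survive is $\Theta(R)$, $\Theta(\sqrt{RT})$ or $\Theta(T)$. The first case arises exactly when the game is strategically zero-sum on the support of some unacceptable equilibrium.

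## 1 Introduction

Agents that work together in practice will sometimes have their actions altered, by accident or by an attacker. Loftin, Çelikok and Oliehoek [1] call an agent *socially intelligent* if it is *consistent* (it has low regret against every partner) and *compatible* (it reaches an efficient outcome with its own kind). Their agents follow a convention and abandon it when regret grows too large. They ask how robust such agents can be to stochastic or adversarial perturbations of their actions, and suggest that consistency may impose lower bounds on the probability that cooperation fails.

We answer both parts of this question for external regret and nondegenerate games. Section 3 shows that noise can lead any two consistent agents into any equilibrium, including unstable mixed ones. Section 4 constructs agents that match these bounds. For stochastic noise, the optimal failure exponent is linear in the regret bound, and we identify its coefficient (Theorem 4.2). For adversarial noise, games fall into exactly three classes (Theorem 4.3). When regret is of order $\sqrt T$, these classes tolerate on the order of $T^{1/2}$, $T^{3/4}$ and $T$ corruptions. Both constructions have the agents help each other accumulate *negative* regret, which then allows them to disregard the noise.

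## 2 Preliminaries

The type of the game is public in [1], so we fix a single game. Each player $i\in\{1,2\}$ has $N\ge2$ actions, and $G_i(a,b)\in[0,1]$ is its payoff for playing $a$ against $b$. We write $\Delta(N)$ for the mixed strategies, $e_k$ for the pure strategy $k$, and $\|\cdot\|$ for the $\ell_1$ norm. Distances between payoff profiles use the maximum norm. Each stage $t\le T$ has three steps.

1. Player $i$ draws an action $a^i_t$ from a strategy $x^i_t$, which depends on its own past actions and the public history.
2. The two actions pass independently through known *channels*. The output for player $i$ is drawn from row $a^i_t$ of a stochastic matrix $W_i$.
3. An adversary who has seen everything so far may overwrite the outputs, in at most $K$ stages overall. The final outputs $b^1_t,b^2_t$ become public.

Purely stochastic noise is the case $K=0$, and purely adversarial noise is the case $W_i=I$. Player $i$'s gain vector is $g^i_t=G_i(\cdot,b^{-i}_t)$, and its average payoff is $p_i(h_T)=\frac1T\sum_t g^i_t(a^i_t)$.

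Equilibria and best responses refer to the *effective game* $A_i=G_iW_{-i}^{\top}$. For a profile $x$, let
$$p_i(x)=x^i\cdot A_ix^{-i},\qquad \operatorname{gap}_i(x^i,x^{-i})=\max_k\,(e_k-x^i)\cdot A_ix^{-i}.$$
We assume that this game is *nondegenerate*: no strategy with support of size $m$ has more than $m$ pure best responses. Almost all bimatrix games have this property [18].

For an equilibrium $z$, let $S_i(z)$ be the support of $z^i$, and let $V_i(z)$ be the space of vectors supported on $S_i(z)$ whose entries sum to zero. Write $z'\preceq z$ if $S_i(z')\subseteq S_i(z)$ for both players.

**Definition 2.1.** An equilibrium $z$ is a *trap* if there are $\alpha_1,\alpha_2>0$ such that
$$\alpha_1\,u^1\cdot A_1u^2+\alpha_2\,u^2\cdot A_2u^1=0\quad\text{for all }u^1\in V_1(z),\ u^2\in V_2(z).$$
A *nested mixture* is a convex combination of the payoff profiles of equilibria $z_1\succeq\dots\succeq z_m$, where $m\geq1$. We write $\mathcal T$ for the set of payoff profiles of traps, and $\mathcal U\supseteq\mathcal T$ for the set of nested mixtures.

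Thus $z$ is a trap when the game on its support is strategically zero-sum [11]. Pure equilibria are traps, as is the equilibrium of matching pennies. The mixed equilibrium of a $2\times2$ coordination game is not. The following facts are proved in Appendix A.

**Lemma 2.2.**

(a) *Each equilibrium $z$ is determined by its supports. The pure best responses to $z^{-i}$ are exactly $S_i(z)$, and the form $u\cdot A_iv$ on $V_i(z)\times V_{-i}(z)$ is nondegenerate.*

(b) *If $z$ is not a trap, there are $u^i\in V_i(z)$ with $u^i\cdot A_iu^{-i}>0$ for both $i$.*

(c) *If $z$ is a trap and $z'\preceq z$, then $z'=z$.*

(d) *Either some player has a strictly dominant action and the equilibrium is unique and pure, or there is $\kappa_0>0$ with $\max_a\operatorname{gap}_i(y,e_a)\ge\kappa_0$ for all $i$ and $y\in\Delta(N)$.*

(e) *For each $z$ there are maps $\phi^{-i}:\Delta(N)\to\Delta(N)$ and constants $c,C>0$ with*
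$$\|\phi^{-i}(x)-z^{-i}\|\le C\|x-z^i\|,\qquad (z^i-x)\cdot A_i\phi^{-i}(x)\ge c\|x-z^i\|^2 .$$

By (a), we can fix $\mu,\zeta>0$ such that, at every equilibrium, actions in the support have probability at least $\mu$ and all other actions lose at least $\zeta$.

We will repeatedly use the maximal Azuma–Hoeffding inequality, often in the following form. Let $K\le D/4$, and let the vectors $v_t$ be determined before stage $t$, with $\|v_t\|\le2$. Except with probability $2\exp(-D^2/(8T))$,
$$\Big|\sum_{s\le t}v_s\cdot(g^i_s-A_ix^{-i}_s)\Big|\le D\quad\text{for all }t\le T. \tag{1}$$
Indeed, overwrites contribute at most $D/2$, and the remainder is a martingale. The same bound holds for the sum of $g^i_s(a^i_s)-p_i(x_s)$ over any predictable set of stages.

## 3 Consistency and Compatibility Under Noise

### 3.1 Consistent Agents

Player $i$'s regret and expected regret with respect to $y\in\Delta(N)$ are
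$$r^i_t(y)=\sum_{s\le t}\big(y\cdot g^i_s-g^i_s(a^i_s)\big),\qquad \bar r^i_t(y)=\sum_{s\le t}(y-x^i_s)\cdot g^i_s .$$
An agent therefore answers for the actions it chose, and is not charged for their corruption. An *environment* for player $i$ is any randomized, history-dependent rule for producing the public outputs that generates $b^{-i}_t$ without seeing $a^i_t$. Fix $0<\delta\le1/10$.

**Definition 3.1 (Consistency).** An agent for player $i$ is *$R$-consistent* if, in every environment, $\max_k r^i_T(e_k)\le R$ with probability at least $1-\delta$.

For an agent that ignores its own outputs, this is the adversarial consistency of [1] with $\epsilon=R/T$.

### 3.2 Compatible Agents

Let $\mathcal G$ be a closed set of *acceptable* payoff profiles. An equilibrium is acceptable if its payoff profile is. We assume that one exists and call it $z^\circ$. The criterion of [1] takes $\mathcal G$ to be the set of $q$ such that $q_i\ge p_i(z)$ for some player $i$ and some Pareto-optimal equilibrium $z$. A lower bound on total payoff is another natural choice.

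Fix a tolerance $0<\gamma<1$ smaller than half the distance from $\mathcal G$ to each unacceptable equilibrium payoff. If $\mathcal U\not\subseteq\mathcal G$, also take it smaller than half the distance from $\mathcal G$ to some point of $\mathcal U$.

**Definition 3.2 (Failure).** Cooperation *fails* if $p(h_T)$ is more than $\gamma$ from $\mathcal G$. Let $F(T,R)$ be the infimum of the failure probability over pairs of $R$-consistent agents when $K=0$. Let $K^*(T,R)$ be the largest $K\le T$ for which some such pair fails with probability at most $1/2$ against every adversary.

In [1] the tolerance equals $R/T$. We keep it fixed so that failure means a breakdown of cooperation, rather than the small loss caused directly by the noise.

From now on, $c$ and $C$ denote positive constants that may depend on the game, the channels and other fixed parameters, but never on $T$, $R$ or the agents. We assume throughout that $C\sqrt T\le R\le cT$ for suitable constants.

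### 3.3 Unavoidable Outcomes

Consistency alone allows noise to choose the outcome. The next lemma is proved in Appendix B.

**Lemma 3.3.** *For any two $R$-consistent agents, $p(h_T)$ is within $\gamma$ of $q$:*

(a) *with probability at least $2/3$ under some adversary with $K\le CR$, if $q\in\mathcal T$;*

(b) *with probability at least $2/3$ under some adversary with $K\le C\sqrt{RT}$, if $q\in\mathcal U$;*

(c) *with probability at least $\exp(-CR)$ when $K=0$, if $q\in\mathcal U$ and the channels have positive entries.*

For a single equilibrium we can sharpen (c). Given $\lambda\in[0,\infty)^2$ and profiles $y,x$, define
$$\ell_i(a)=\ln\sum_b W_{-i}(a,b)\exp\big(\lambda_i\,(y^i-x^i)\cdot G_i(\cdot,b)\big),\qquad \Lambda(\lambda,y,x)=\sum_{i}\sum_a x^{-i}(a)\,\ell_i(a). \tag{2}$$
The *exponent* of an equilibrium $z$ is
$$E(z)=\inf\big\{\lambda_1+\lambda_2:\ \lambda_1,\lambda_2>0,\ \ \Lambda(\lambda,z,x)\ge0\text{ for all }x\big\}. \tag{3}$$
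We call any $\lambda$ in this set *feasible* for $z$. Appendix C proves the following.

**Lemma 3.4.** *Let the channels have positive entries and let $K=0$. Then $E(z)$ is finite, and it is positive if the game has more than one equilibrium. If $\lambda$ is feasible for $z$, any two $R$-consistent agents finish within $\gamma$ of $p(z)$ with probability at least*
$$\exp\big(-(\lambda_1+\lambda_2)R-C\sqrt T\big).$$

## 4 Robust Socially Intelligent Agents

Our agents use multiplicative weights (MW) [19] as a public reference point. Let
$$U^i_t=\sum_{s\le t}g^i_s,\qquad y^i_t(k)\propto\exp\big(U^i_{t-1}(k)/\sqrt T\big),\qquad H^i_t=\sum_{s\le t}y^i_s\cdot g^i_s .$$
By Jensen's inequality and Hoeffding's lemma, the increment of $\sqrt T\ln\sum_k\exp(U^i_t(k)/\sqrt T)$ lies between $y^i_t\cdot g^i_t$ and $y^i_t\cdot g^i_t+1/(8\sqrt T)$. Hence, with $h=\ln N+1/8$,
$$H^i_t\le\max_kU^i_t(k)\le H^i_t+h\sqrt T . \tag{4}$$

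A *plan* maps the public history to a profile $x_t$. We turn a plan into agents using the fallback construction of [1]. Player $i$ follows the plan until $\max_k\bar r^i_t(e_k)>R-C_0\sqrt T$, and then runs a fresh copy of MW for the remaining stages. With $C_0=1+h+\sqrt{\ln(2/\delta)/2}$, inequality (4) and Azuma–Hoeffding give regret at most $R$ with probability at least $1-\delta/2$ in every environment. It therefore suffices to design plans that cooperate and rarely cross this threshold.

Our two main plans are *settling plans*, with a small parameter $\nu>0$. Such a plan begins with a search that ends at a public stopping time $\tau\le T$. Before a search stage is played, it may be *assigned* to an equilibrium $z$. In that case $y_t$ and $x_t$ must be within $3\nu$ of $z$, and the actions must be drawn from $x_t$.

An equilibrium is *heavy* if at least $\omega T$ stages are assigned to it, where $\omega$ is $\gamma/4$ divided by the number of equilibria. After $\tau$, the plan always plays the most recently assigned heavy equilibrium, or $z^\circ$ if none is heavy. We take $\nu\le\mu/6$, and less than half the distance between any two equilibria.

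**Lemma 4.1.** *Let $\nu$ be small enough, $\sqrt T\le D\le\nu T$ and $K\le D/4$. Except with probability $C\exp(-D^2/(8T))$, a settling plan has the following properties, regardless of how actions are chosen in unassigned search stages.*

(a) *If at most $\nu T$ search stages are unassigned, the heavy equilibria are totally ordered by $\preceq$. Moreover, $p(h_T)$ is within $\gamma$ of a mixture of their payoffs, or of $p(z^\circ)$ if there are none.*

(b) *For all $t\ge\tau$, $i$ and $k$, we have $\bar r^i_t(e_k)\le\bar r^i_\tau(e_k)+D$.*

The proof is in Appendix D. We fix such a $\nu$ from here on.

### 4.1 Stochastic Noise

Let the channels have positive entries. Choose a set $\mathcal Z$ of equilibria that contains $z^\circ$ and omits at least one equilibrium, and a rate $0<\rho<\min_{z\notin\mathcal Z}E(z)$. We claim that there is $\kappa>0$ such that
$$\min_x\Lambda(\rho\alpha,y,x)\le-\kappa \tag{5}$$
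for every probability vector $\alpha=(\alpha_1,\alpha_2)$ and every profile $y$ at distance at least $\nu$ from $\mathcal Z$.

By continuity and compactness, it is enough to show that each minimum is negative. If $y$ is an equilibrium and both weights are positive, this follows from (3). In every other case there are $i$ and $x^{-i}$ with $\alpha_i>0$, $\ell_{-i}=0$ and $\operatorname{gap}_i(y^i,x^{-i})>0$. When both weights are positive, take a player with positive gap at $y$ and set $x^{-i}=y^{-i}$. When $\alpha_{-i}=0$, use Lemma 2.2(d). Moving $y^i$ a fraction $s$ towards a best response to $x^{-i}$ then gives
$$\Lambda=-s\rho\alpha_i\operatorname{gap}_i(y^i,x^{-i})+O(s^2),$$
which is negative for small $s$. This proves (5).

The agents pool their regrets in a single potential,
$$\Psi_t=\sqrt T\ln\sum_{i,k}\exp\big(\bar r^i_t(e_k)/\sqrt T\big),\qquad \alpha_{i,t}=\sum_k\exp\big((\bar r^i_{t-1}(e_k)-\Psi_{t-1})/\sqrt T\big),$$
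where $\bar r$ is always computed from the planned strategies. With $L=\kappa\nu T/(2\rho)$, the search is as follows.

1. If $y_t$ is less than $\nu$ from some $z\in\mathcal Z$, assign the stage to $z$ and set $x_t=y_t$.
2. Otherwise, let $x_t$ minimize $\Lambda(\rho\alpha_t,y_t,\cdot)$, with a fixed rule for ties.
3. End the search once $\Psi_t\le-L$.

One private rule protects against unlucky draws of the agents' own actions. Let $\ell_{i,t}$ be (2) evaluated at $(\rho\alpha_t,y_t,x_t)$, which vanishes at assigned stages. During the search, player $-i$ tracks
$$Z^{-i}_t=\sum_{s\le t}\big(\ell_{i,s}(a^{-i}_s)-x^{-i}_s\cdot\ell_{i,s}\big).$$
Once this exceeds $C_1\sqrt T$, it plays a minimizer of $\ell_{i,s}$ at each later unassigned search stage. Since $|\ell_{i,s}|\le\rho$, we surely have $Z^{-i}_t\le C_1\sqrt T+2\rho$. Until the rule takes effect, $Z^{-i}$ is a martingale in every environment. For large $C_1$ the rule is therefore used with probability at most $\delta/2$, and the agents remain $R$-consistent.

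**Theorem 4.2.** *Let the channels have positive entries, and let $T\to\infty$ with $R/\sqrt T\to\infty$ and $R/T\to0$.*

(i) *If $\mathcal U\subseteq\mathcal G$, then $F(T,R)\le\exp(-\Omega(T))$.*

(ii) *Otherwise, $F(T,R)=\exp(-\Theta(R))$.*

(iii) *In case (ii), suppose that $\mathcal G$ contains all nested mixtures of acceptable equilibria. Then*
$$F(T,R)=\exp\big(-(E^*+o(1))R\big),\qquad E^*=\min\{E(z):p(z)\notin\mathcal G\}.$$

The condition in (iii) holds whenever $\mathcal G$ is convex, and whenever no two acceptable equilibria have nested supports.

*Proof.* We analyze the plan without the fallback, and show that its threshold is rarely crossed. The normalized weight of $(i,k)$ in $\Psi_{t-1}$ is $\alpha_{i,t}y^i_t(k)$, and regret increments lie in $[-1,1]$. Hoeffding's lemma gives
$$\Psi_t-\Psi_{t-1}\le\sum_i\alpha_{i,t}(y^i_t-x^i_t)\cdot g^i_t+\frac1{2\sqrt T}.$$
Define
$$X_t=\sum_{s\le t\wedge\tau}\sum_i\Big[\rho\alpha_{i,s}(y^i_s-x^i_s)\cdot g^i_s-\ell_{i,s}(a^{-i}_s)\Big].$$
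Given the past and both current actions, the channel outputs are independent. So $\exp(X_t)$ is a martingale of mean one, however the actions are chosen.

Let $n_t$ count the unassigned stages up to $t$. By (5) and the bounds on $Z^1$ and $Z^2$, there is a constant $C_2$ such that
$$\rho\Psi_t\le X_t-\kappa n_t+C_2\sqrt T\qquad(t\le\tau).$$
By Ville's inequality, $\max_tX_t\le\rho R-(\rho C_0+C_2)\sqrt T$ except with probability $\exp(-\rho R+C\sqrt T)$. On this event,
$$\max_{i,k}\bar r^i_t(e_k)\le\Psi_t\le R-C_0\sqrt T-\kappa n_t/\rho\qquad(t\le\tau).$$
Hence neither agent falls back during the search. Since $\Psi_\tau\ge-L-1$, we also have $n_\tau\le\rho(R+L+1)/\kappa\le\nu T$.

Now apply Lemma 4.1 with $D=\min\{L,\nu T\}$. If $\tau<T$, all expected regrets are at most $-L$ at time $\tau$, so neither agent falls back later. The payoff is thus within $\gamma$ of a nested mixture of equilibria in $\mathcal Z$, except with probability
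$$\exp(-\rho R+C\sqrt T)+C\exp(-cT). \tag{6}$$

In case (ii) there are at least two equilibria, so all exponents are positive by Lemma 3.4. Taking $\mathcal Z=\{z^\circ\}$ in (6) gives the upper bound, and Lemma 3.3(c) gives the lower bound.

In case (iii) some equilibrium must be unacceptable. Let $\mathcal Z$ be the acceptable equilibria. Then (6) applies to every $\rho<E^*$, and Lemma 3.4 gives the matching lower bound.

Part (i) is established in the proof of Theorem 4.3. $\square$

### 4.2 Adversarial Noise

An adversary with $K\gg R$ could exhaust the regret allowance of agents who keep making large bets. The agents must therefore adjust their stakes to their winnings. Define player $i$'s *credit* by
$$c^i_t=\sum_{s\le t}(x^i_s-y^i_s)\cdot g^i_s,\qquad\text{so that}\qquad\max_k\bar r^i_t(e_k)\le h\sqrt T-c^i_t. \tag{7}$$

Assume for now that neither player has a strictly dominant action. Choose $0<\kappa\le\min\{1,\kappa_0\}$ such that some player has gap at least $\kappa$ at every profile at distance at least $\nu$ from all equilibria. For each equilibrium that is not a trap, fix vectors $u^i$ as in Lemma 2.2(b), with $\|u^i\|=1$. Let $\beta\in(0,1]$ be a common lower bound on the numbers $u^i\cdot A_iu^{-i}$.

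Player $i$ places a *hedged bet* by playing $y^i_t+m(e_k-y^i_t)$, where $k$ is a best response to its partner's planned strategy. The stake $m\in[0,1]$ comes from an auxiliary two-action copy of MW. This copy is updated only at these stages, with gain $\xi_t=(e_k-y^i_t)\cdot g^i_t$ for betting and $0$ for abstaining. The two gains differ by at most one, so the proof of (4) shows that total winnings are surely at least $\max\{0,\sum\xi_t\}-\sqrt T$.

The plan has a scale $L$ with $10R/\kappa\le L\le\kappa\nu T/5$. Set $M=2L/\nu$, and give each player an account $w^i$ with initial value $R/4$. Until some credit reaches $L$, the search follows rules 1–3.

1. If $y_t$ is less than $\nu$ from a trap, assign the stage to it and set $x_t=y_t$.
2. If $y_t$ is less than $\nu$ from any other equilibrium, assign the stage to it. Choose a common sign $\sigma$ with $\sigma\sum_iu^i\cdot A_iy^{-i}_t\ge0$. Both players use $x^i_t=y^i_t+\sigma(w^i/M)u^i$, and then multiply $w^i$ by $1+\sigma u^i\cdot g^i_t/M$.
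3. Otherwise, one player with gap at least $\kappa$ at $y_t$ places a hedged bet, while its partner plays its part of $y_t$.
4. Once some player's credit reaches $L$, that player *lends* for $\lfloor L/2\rfloor$ stages. It plays actions against which its partner's MW strategy has gap at least $\kappa$, and the partner places hedged bets. The search then ends.

Ties between the players are broken in favor of player 1.

**Theorem 4.3.** *For any channels and $C\sqrt T\le R\le cT$,*
$$K^*(T,R)=\begin{cases}\Theta(R)&\text{if }\mathcal T\not\subseteq\mathcal G,\\[2pt] \Theta(\sqrt{RT})&\text{if }\mathcal T\subseteq\mathcal G\text{ and }\mathcal U\not\subseteq\mathcal G,\\[2pt] \Theta(T)&\text{if }\mathcal U\subseteq\mathcal G.\end{cases}$$

*Proof.* The upper bounds follow from Lemma 3.3(a), Lemma 3.3(b) and $K^*\le T$.

For the first lower bound, use the plan that always plays $z^\circ$, and apply (1) with $D=R/2$. If $K\le R/8$, then except with probability $C\exp(-R^2/(32T))\le1/2$, expected regrets stay at most $R/2$ and the payoff is within $\gamma$ of $p(z^\circ)$.

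Next suppose that player $i$ has a strictly dominant action. Then $z=z^\circ$ is the only equilibrium, and we are in the third case. Use the plan $x_t=y_t$, which never triggers the fallback, and take $D=cT$. By (1) and (4),
$$\sum_t(z^j-y^j_t)\cdot A_jy^{-j}_t\le2D\qquad\text{for both }j.$$
For $j=i$, dominance gives $\sum_t\|y^i_t-z^i\|\le CD$. Substituting this into the other inequality gives the same bound for $-i$, whose best response is strict. For small $c$, cooperation thus survives $D/4$ corruptions except with probability $C\exp(-c'T)$.

In the remaining cases use the plan above, with $D=\kappa L/10\ge R$ and $K\le D/4$.

*The plan is well defined.* Until it lends, a player's credit equals its winnings from hedged bets plus $w^i-R/4$. Accounts stay positive, so this credit is at least $-\sqrt T-R/4$. A lender's credit stays at least $L/2$. By (7), no one falls back during the search. Under rules 1–3 we also have $w^i\le L+1+\sqrt T+R/4\le2L$. Thus $w^i/M\le\nu$, and rule 2 prescribes valid strategies within $3\nu$ of the equilibrium. These facts hold on every public history.

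We now work on the event that Lemma 4.1 holds, together with (1) for each player's hedged bets and for its bets under rule 2. Its complement has probability at most $C\exp(-D^2/(8T))$.

*Few stages are unassigned.* Without an overwrite, each $\xi_t$ has conditional mean at least $\kappa$. A player that has placed $n$ hedged bets and has not lent therefore has credit at least
$$\kappa n-D-\sqrt T-R/4\ge\kappa n-2D .$$
So each player bets at most $2L/\kappa$ times under rule 3. Including lending, at most $5L/\kappa\le\nu T$ search stages are unassigned.

If lending is completed, both credits are at least $\kappa\lfloor L/2\rfloor-2D\ge2D$. By (7) and Lemma 4.1(b), no one falls back afterwards. By Lemma 4.1(a), the payoff is within $\gamma$ of $\mathcal U$. Taking $L=\kappa\nu T/5$ proves the third lower bound, with failure probability $\exp(-\Omega(T))$. Together with the dominant-action case, this also proves Theorem 4.2(i).

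*Only traps can hold the agents for long.* Let $I_t$ be the set of stages up to $t$ played under rule 2, and let $v_t=\sqrt{w^1_tw^2_t}$. At such a stage $s$, the choice of sign gives
$$\sum_i\sigma u^i\cdot A_ix^{-i}_s\ge\frac{\beta(w^1_{s-1}+w^2_{s-1})}{M}\ge\frac{2\beta v_{s-1}}M .$$
Using (1) and $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, we obtain
$$\ln v_t\ge\ln\frac R4+Y_t-\frac DM-\frac T{M^2},\qquad Y_t=\frac\beta{M^2}\sum_{s\in I_t}v_{s-1}.$$
The two error terms total at most one, so $v_t\ge(R/12)\exp(Y_t)$. The increments of $Y$ are also at most one. Hence, for $s\in I_T$,
$$\exp(-Y_{s-1})-\exp(-Y_s)\ge\tfrac12\exp(-Y_{s-1})\,\frac{\beta v_{s-1}}{M^2}\ge\frac{\beta R}{24M^2}.$$
The left sides sum to at most one, so
$$|I_T|\le\frac{96L^2}{\beta\nu^2R}.$$
Take $L=c\sqrt{RT}$ with $c$ small enough that this is below $\omega T$. This $L$ is in the permitted range when $R/T$ is small. Every heavy equilibrium is then a trap. Heavy equilibria are nested, so by Lemma 2.2(c) there is at most one. The payoff is therefore within $\gamma$ of $\mathcal T\cup\{p(z^\circ)\}$, except with probability $\exp(-\Omega(R))$. This proves the second lower bound. $\square$

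## 5 Discussion

All three cases of Theorem 4.3 occur in $2\times2$ games under the criterion of [1]. The coordination game used there, scaled to have common payoffs $1$ and $1/2$ on the diagonal and $0$ elsewhere, has an inefficient pure equilibrium. It tolerates $\Theta(R)$ corruptions. In the battle of the sexes, the only unacceptable equilibrium is mixed and is not a trap, so the tolerance is $\Theta(\sqrt{RT})$. Any nondegenerate game with a unique equilibrium tolerates $\Theta(T)$.

Formula (3) can also be evaluated. If each action in that coordination game is flipped with probability $\eta$, then $E^*=(4+o(1))\ln(1/\eta)$ as $\eta\to0$ (Appendix E). The best agents thus fail with probability roughly $\eta^{4R}$. The concentration argument in [1] yields an exponent of order only $R^2/T$.

Our lower bounds also cover agents that never see how their own actions were received. The two main constructions need this feedback and knowledge of the channels, and we do not know the optimal rates without them. We have also not determined the coefficient in Theorem 4.2(ii) when a nested mixture of acceptable equilibria is unacceptable.

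## 6 Related Work

Social intelligence [1] builds on the criteria of Powers and Shoham [3], and was extended to private types in [2]. Without noise, suitable no-regret agents can select any coarse correlated equilibrium [4, 5]. Our results quantify how reliably they can avoid unwanted Nash equilibria once noise is present. Stochastic stability [9, 10] studies selection under noise for a specified adjustment process, whereas we optimize over all consistent agents.

The closest results on steering arbitrary no-regret learners change their payoffs. Ma, Wu and Zhu [6] force pure profiles at costs of order $R$ or $\sqrt{RT}$. Zhang et al. [7] force pure equilibria with total payments of order $\sqrt{RT}$. They also show that a bounded budget is insufficient, and that payments without advice cannot always force a mixed equilibrium. Our adversary alters only actions, reaches mixed equilibria, and is matched by a defense in every nondegenerate game. Tsuchiya, Ito and Luo [8] bound regret under corrupted strategies and observations, but do not address which equilibrium is selected.

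Several of our tools are borrowed. Strategically zero-sum games, and their connection with the gains available from correlation, are due to Moulin and Vial [11]. Lemma 2.2(b) is a local form of that connection. The joint potential follows the approachability method [13, 12], and the left inequality in (4) appears in [16]. Proportional betting goes back to Kelly [14]. Kakade and Foster [15] used a shared forecast to keep play near Nash equilibria. The stochastic lower bounds use a classical change of measure, and measuring reliability per unit of regret is analogous to Verdú's capacity per unit cost [17].

## 7 Conclusions

A regret guarantee limits how long an agent can keep cooperating in the face of contrary evidence, and so limits the reliability of cooperation. We have determined this limit up to constant factors for adversarial noise. For stochastic noise we have determined its exponential order, and its exact exponent for a broad class of goals. Unknown channels, private monitoring, degenerate games and larger teams remain open.

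## References

[1] R. Loftin, M. M. Çelikok and F. A. Oliehoek. Towards a unifying model of rationality in multiagent systems. OptLearnMAS, 2023.

[2] R. Loftin, S. Bandyopadhyay and M. M. Çelikok. On the complexity of learning to cooperate with populations of socially rational agents. arXiv:2407.00419.

[3] R. Powers and Y. Shoham. New criteria and a new algorithm for learning in multi-agent systems. NIPS, 2004.

[4] B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *Knowledge Engineering Review*, 2017.

[5] W. Brown, J. Schneider and K. Vodrahalli. Is learning in games good for the learners? arXiv:2305.19496.

[6] Y. Ma, Y. Wu and X. Zhu. Game redesign in no-regret game playing. arXiv:2110.11763.

[7] B. H. Zhang, G. Farina, I. Anagnostides et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.

[8] T. Tsuchiya, S. Ito and H. Luo. Corrupted learning dynamics in games. arXiv:2412.07120.

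[9] M. Kandori, G. Mailath and R. Rob. Learning, mutation, and long run equilibria in games. *Econometrica*, 1993.

[10] H. P. Young. The evolution of conventions. *Econometrica*, 1993.

[11] H. Moulin and J.-P. Vial. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 1978.

[12] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[13] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[14] J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.

[15] S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. COLT, 2004.

[16] E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.

[17] S. Verdú. On channel capacity per unit cost. *IEEE Transactions on Information Theory*, 1990.

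[18] B. von Stengel. Computing equilibria for two-person games. *Handbook of Game Theory*, vol. 3, 2002.

[19] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

# Appendices

## A Proof of Lemma 2.2

(a) This is standard, and we include the argument. Each $S_i(z)$ is contained in the set of best responses to $z^{-i}$, which has at most $|S_{-i}(z)|$ elements. So the supports have equal size and coincide with the best-response sets.

Suppose a nonzero $v\in V_{-i}(z)$ has $u\cdot A_iv=0$ for all $u\in V_i(z)$. The actions in $S_i(z)$ then remain tied against $z^{-i}+sv$. Increase $s$ until the support shrinks or another action ties with them. Either event contradicts nondegeneracy. Since the two spaces have equal dimension, the form is nondegenerate. Distinct equilibria with equal supports would differ by such a $v$.

(b) Suppose the forms $B_1(u,v)=u\cdot A_1v$ and $B_2(u,v)=v\cdot A_2u$ are never both positive. For $v\ne0$, the functionals $B_1(\cdot,v)$ and $B_2(\cdot,v)$ are nonzero and have disjoint positive half-spaces. They are therefore negative multiples of each other. Define a linear map $J$ by $B_2(\cdot,v)=B_1(\cdot,Jv)$. Every nonzero vector is an eigenvector of $J$ with negative eigenvalue. So $J$ is a negative scalar, and $z$ is a trap.

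(c) Put $u^i=z'^i-z^i\in V_i(z)$. Then $u^i\cdot A_iu^{-i}=u^i\cdot A_iz'^{-i}\ge0$ for both players. The trap identity makes both quantities zero. Each $z^i$ is thus a best response to $z'^{-i}$, so $z\preceq z'$ and $z=z'$ by (a).

(d) If some $y$ is a best response to every pure action, nondegeneracy makes it pure and strictly dominant, and gives it a unique best response. Otherwise $\max_a\operatorname{gap}_i(y,e_a)$ is positive and continuous on a compact set.

(e) Let $P$ be the orthogonal projection onto $V_{-i}(z)$, and set
$$\phi^{-i}(x)=z^{-i}+sPA_i^\top(z^i-x),$$
with $s>0$ small enough that this is always a strategy. The first inequality is immediate. Let $m(x)$ be the mass of $x$ outside $S_i(z)$. Then
$$(z^i-x)\cdot A_i\phi^{-i}(x)\ge\zeta\,m(x)+s\|PA_i^\top(z^i-x)\|_2^2 .$$
Let $\bar x$ be obtained from $x$ by redistributing that mass according to $z^i$. Then $\|x-\bar x\|=2m(x)$ and $\bar x-z^i\in V_i(z)$. By (a), $PA_i^\top$ is injective on $V_i(z)$, so
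$$\|x-z^i\|\le C\big(m(x)+\|PA_i^\top(z^i-x)\|_2\big).$$
Squaring and using $m(x)^2\le m(x)$ completes the proof. $\square$

## B Proof of Lemma 3.3

We first define how the adversary *steers towards $z$* at a stage with profile $x$. Write $d=\|x-z\|$. Player $j$'s channel output has law $\pi=x^jW_j$. Let $\pi'=\phi^j(x^{-j})W_j$. The adversary keeps an output $b$ with probability $\min\{1,\pi'(b)/\pi(b)\}$, and otherwise redraws it in proportion to $(\pi'-\pi)_+$. It does this independently for the two players.

The final output has law $\pi'$ and is generated without seeing $a^{-j}_t$, so each player faces an environment. An overwrite occurs with probability at most $Cd$. Expected payoffs are within $Cd$ of $p(z)$. By Lemma 2.2(e), the increment of $r^i(z^i)$ has conditional mean at least $c\|x^i-z^i\|^2$.

If the channels have positive entries, $\pi$ is bounded below, and each output is replaced with probability at most $Cd$. The resulting channel $W'_j$ then satisfies, for every $a$,
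$$\mathrm{KL}\big(W'_j(a,\cdot)\,\|\,W_j(a,\cdot)\big)\le\sum_b\frac{(W'_j(a,b)-W_j(a,b))^2}{W_j(a,b)}\le Cd^2. \tag{8}$$

**Parts (b) and (c).** Let $q$ be a mixture for distinct equilibria $z_1\succeq\dots\succeq z_m$, so that $m\le N$. Divide the horizon at times $0=t_0\le\dots\le t_m=T$ in proportion to the mixture weights, up to rounding. Steer towards $z_j$ in block $j$, for now without a budget. Let $d_t$ be the distance from $x_t$ to the current target.

We first bound regret at the ends of the blocks. Let $B_i$ be the event that $r^i_{t_j}(e_k)>R+C_3\sqrt T$ for some $j$ and $k\in S_i(z_j)$. Consider the environment that behaves as above until the first such $t_j$, and then draws all remaining $b^{-i}_t$ independently from $z_j^{-i}W_{-i}$. From then on, $r^i(e_k)$ has increments with nonnegative conditional mean. It therefore finishes above $R$ with conditional probability at least $1-\exp(-C_3^2/2)$. Consistency gives
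$$\Pr(B_i)\le\frac{\delta}{1-\exp(-C_3^2/2)} .$$
Since $2\delta\le1/5$, for large constants the following has probability at least $3/4$: neither $B_i$ occurs, and the martingale parts of all regrets and total payoffs stay within $C\sqrt T$.

On this event we show by induction that $r^i_{t_j}(e_k)\ge-CR$ for all $k\in S_i(z_j)$. Regrets start at zero and the supports are nested, so the induction hypothesis gives $r^i_{t_{j-1}}(z^i_j)\ge-CR$. Hence
$$-CR+c\sum_{t\text{ in block }j}\|x^i_t-z^i_j\|^2\ \le\ r^i_{t_j}(z^i_j)\ \le\ R+C_3\sqrt T .$$
The middle term is an average, with weights at least $\mu$, of regrets that are each at most $R+C_3\sqrt T$. So each of them is at least $-C'R$. This completes the induction, which has at most $N$ steps.

The same display gives $\sum_td_t^2\le C_4R$, and hence $\sum_td_t\le\sqrt{C_4RT}$. The payoff is therefore within $C\sqrt{R/T}\le\gamma$ of $q$.

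Let $B$ be the event that $\sum_td_t^2\le C_4R$ and the payoff is within $\gamma$ of $q$. Modify the adversary to stop at the first stage $t$ with $\sum_{s\le t}d_s^2>C_4R$, a condition known before that stage is played. This does not change the probability of $B$. The resulting law $Q$ on actions and public outputs thus has $Q(B)\ge3/4$.

The expected number of overwritten stages is now at most $C\sqrt{RT}$. By Markov's inequality, imposing a budget of twelve times this amount loses probability at most $1/12$. This proves (b).

For (c), let $P_0$ be the law with no adversary. The chain rule and (8) give $\mathrm{KL}(Q\|P_0)\le CR$. By data processing,
$$Q(B)\ln\frac1{P_0(B)}\le\mathrm{KL}(Q\|P_0)+\ln2,$$
which proves (c).

**Part (a).** Let $z$ be a trap with weights $\alpha_i$, and let $\varepsilon>0$ be a small constant. When $\|x_t-z\|\ge\varepsilon$, steer towards $z$ and put $s_t=1$. Otherwise, overwrite player $j$'s output only if $a^j_t\notin S_j(z)$, using a fresh draw from $z^jW_j$. In this case put $s_t=m(x^1_t)+m(x^2_t)$, in the notation of Appendix A. An overwrite always has probability at most $s_t$.

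In the second case the output has law $\bar x^jW_j$. The trap identity gives $\sum_i\alpha_i(z^i-\bar x^i)\cdot A_i\bar x^{-i}=0$. For small $\varepsilon$, the increment of $\sum_i\alpha_ir^i(z^i)$ therefore has conditional mean
$$\sum_i\alpha_i(\bar x^i-x^i)\cdot A_i\bar x^{-i}=\sum_i\alpha_i\sum_{k\notin S_i(z)}x^i(k)\,(z^i-e_k)\cdot A_i\bar x^{-i}\ge\frac\zeta2\sum_i\alpha_i\,m(x^i).$$
In both cases this mean is at least $cs_t$, where $c$ depends on $\varepsilon$.

By consistency and Azuma–Hoeffding, with probability at least $3/4$ we have $\sum_ts_t\le CR$ and the payoff martingales stay within $C\sqrt T$. All but $CR$ stages then have $\|x_t-z\|<\varepsilon$, so the payoff is within $\gamma$ of $p(z)$. Stopping when $\sum s_t$ exceeds this bound, and applying Markov's inequality as before, gives a budget of order $R$. $\square$

## C Proof of Lemma 3.4

Throughout, (2) is evaluated at $y=z$, and $f_i(b)=(z^i-x^i)\cdot G_i(\cdot,b)$.

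**Finiteness.** For any channel $W'_{-i}$, Jensen's inequality gives
$$\ell_i(a)\ge\lambda_i\sum_bW'_{-i}(a,b)f_i(b)-\mathrm{KL}\big(W'_{-i}(a,\cdot)\,\|\,W_{-i}(a,\cdot)\big). \tag{9}$$
Use the steering channels of Appendix B, with $\lambda_1=\lambda_2=s$. Lemma 2.2(e) and (8) give $\Lambda\ge(cs-C)\|x-z\|^2$. So all large $s$ are feasible.

**Positivity.** Suppose that there is a second equilibrium $z'$, and that feasible vectors $\lambda$ tend to zero. Divide $\Lambda$ by $\lambda_1+\lambda_2$ and pass to a subsequence. We obtain a probability vector $\alpha$ with
$$J(x):=\sum_i\alpha_i(z^i-x^i)\cdot A_ix^{-i}\ge0\quad\text{for all }x.$$
Both weights are positive by Lemma 2.2(d). Both terms of $J(z')$ are nonpositive, so both vanish, and $z\preceq z'$.

The function $J$ is nonnegative and affine in each player's strategy. Since it vanishes at $z'$, it vanishes at all pure profiles in the support of $z'$, and hence at all profiles supported there. Its bilinear part on $V_1(z')\times V_2(z')$ is thus zero, so $z'$ is a trap. Lemma 2.2(c) gives $z=z'$, a contradiction.

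**The probability bound.** Let $Q$ be the law of play when $b^{-i}_t$ is drawn, independently for the two players, from
$$W_{-i}(a^{-i}_t,b)\,\exp\big(\lambda_if_i(b)-\ell_i(a^{-i}_t)\big),$$
with $x=x_t$. This depends on $x^i_t$ but not on $a^i_t$, so consistency applies under $Q$. Relative to the true law $P_0$,
$$\ln\frac{dQ}{dP_0}=\sum_i\lambda_i\bar r^i_T(z^i)-\sum_t\sum_i\ell_{i,t}(a^{-i}_t).$$
By feasibility, the last sum has bounded increments with nonnegative conditional mean.

Let $\Gamma(x)$ be the conditional mean under $Q$ of the increment of $\sum_i\lambda_i\bar r^i(z^i)$. It is continuous in $x$. It equals $\Lambda(\lambda,z,x)$ plus the average divergences of the two modified channels from the true ones, so it is nonnegative.

If $\Gamma(x)=0$, those divergences vanish, and each $f_i$ is constant. That constant is $(z^i-x^i)\cdot A_iz^{-i}\ge0$, so $\Gamma(x)=0$ forces $f_1=f_2=0$. Lemma 2.2(e) then gives $x=z$.

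Choose an open neighborhood of $z$ on which expected stage payoffs under $Q$ are within $\gamma/2$ of $p(z)$. Outside it, $\Gamma\ge c$. By consistency and Azuma–Hoeffding, there is an event $B$ with $Q(B)\ge2/3$ on which
$$\ln\frac{dQ}{dP_0}\le(\lambda_1+\lambda_2)R+C\sqrt T,\qquad\sum_t\Gamma(x_t)\le CR,$$
and the payoff martingales stay within $C\sqrt T$. On $B$, only $O(R)$ stages lie outside the neighborhood, so the payoff is within $\gamma$ of $p(z)$. Finally,
$$P_0(B)\ge\tfrac23\exp\big(-(\lambda_1+\lambda_2)R-C\sqrt T\big).\qquad\square$$

## D Proof of Lemma 4.1

For each $i$ and $k$, apply (1) to $e_k-y^i_t$ on the assigned stages, and to $e_k-x^i_t$ on the stages after $\tau$. Apply its payoff version to the union of these stages. Part (b) follows at once, because an equilibrium is played after $\tau$.

For (a), let $n_z(t)$ be the number of stages up to $t\le\tau$ assigned to $z$. Then
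$$U^i_t(k)-H^i_t\le\sum_zn_z(t)\,(e_k-z^i)\cdot A_iz^{-i}+8\nu T .$$
Here unassigned stages contribute at most $\nu T$, the deviation in (1) at most $\nu T$, and replacing $y_s$ and $x_s$ by $z$ at most $6\nu T$. Every term of the sum is nonpositive. So if $k\notin S_i(z')$, the right side is at most $-\zeta n_{z'}(t)+8\nu T$.

Let $z$ and $z'$ be heavy, and suppose that the last stage $t+1$ assigned to $z$ comes after all stages assigned to $z'$. For $k\in S_i(z)$ we have $y^i_{t+1}(k)\ge\mu/2$. By (4),
$$U^i_t(k)-H^i_t\ge-\sqrt T\ln(2/\mu)\ge-\nu T\ln(2/\mu).$$
If $\nu(8+\ln(2/\mu))<\zeta\omega$, the two bounds force $k\in S_i(z')$. Hence $z\preceq z'$.

At most $(\nu+\gamma/4)T$ search stages are unassigned or assigned to equilibria that are not heavy. At every other stage, $p(x_t)$ is within $3\nu$ of the payoff of a heavy equilibrium, or equals $p(z^\circ)$ if none is heavy. So $p(h_T)$ is within $\gamma/4+5\nu$ of the required mixture, which is at most $\gamma$ for small $\nu$. $\square$

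## E The Exponent of the Coordination Game

Call the actions $a$ and $b$, with payoffs $1$ at $(a,a)$ and $1/2$ at $(b,b)$. Let $x_i$ be player $i$'s probability of $a$, and put $\chi=\ln(1/\eta)$. For small $\eta$, the unacceptable equilibria are $(b,b)$ and a mixed equilibrium in which $a$ has probability $1/3+o(1)$.

At $(b,b)$ we have $f_i(a)=-x_i$ and $f_i(b)=x_i/2$. Apply (9) with both rows of $W'$ equal to $W(b,\cdot)$. This gives
$$\Lambda\ge\sum_i\big[\lambda_ix_i(1-3\eta)/2-x_{-i}\chi\big],$$
so $E(b,b)\le4\chi/(1-3\eta)$.

For the reverse bound, note that $\Lambda$ is convex in $\lambda$ and vanishes at $\lambda=0$. Scaling up a feasible vector therefore keeps it feasible. Suppose that $E(b,b)<s\chi$ along a sequence $\eta\to0$, where $4/3<s<4$. Take feasible vectors with sum $s\chi$, and pass to a subsequence along which $\lambda_i/\chi\to s_i$. Then, for all $x$,
$$\sum_i\big[s_ix_i/2-x_{-i}\min\{3s_ix_i/2,\,1\}\big]\ge0 .$$
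By symmetry we may assume $s_1\ge2/3$. The choice $x=(2/(3s_1),1)$ gives $s_2\ge4/3$. The choice $x=(1,1)$ then gives $s\ge4$, a contradiction.

At the mixed equilibrium, let both players raise their probability of $a$ by $1/10$. Uniformly for $0<\lambda_i\le4\chi$,
$$\ell_i(b)\le\frac{\lambda_i}{20},\qquad\ell_i(a)\le-\frac{\lambda_i}{10}+\eta\big(\exp(3\lambda_i/20)-1\big)=-(1-o(1))\frac{\lambda_i}{10}.$$
Since $a$ now has probability $13/30+o(1)$, we get $\Lambda<0$. The exponent of the mixed equilibrium is thus at least $4\chi$, and $E^*=(4+o(1))\chi$. $\square$
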